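\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate,1]{label=(\alph*)}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ap}{\hat A_c^{+}}
\newcommand{\Am}{\hat A_c^{-}}
\newcommand{\ncon}{n_{\mathrm{con}}}
\newcommand{\nexc}{n_{\mathrm{exc}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}

\title{The price of signs: confidence regions for contours and for excursion sets in Gaussian random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

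\begin{document}
\maketitle

\begin{abstract}
This paper determines how many more observations can be needed to bracket an excursion set than to cover the corresponding level set. We consider repeated Gaussian observations with known covariance at $L$ locations. Coverage is required for every mean function, and accuracy is the expected share of locations well away from the level that are decided. For independent locations, any confidence region for the level set can be converted into inner and outer sets for the excursion set by doubling the sample. For arbitrary correlation, a factor of order $\log L/\log\log L$ suffices. Both conversions multiply the permitted errors by at most a constant. Lower bounds that apply to all procedures show that the factor $2$ and the order $\log L/\log\log L$ are sharp. In particular, for a noise field of low rank and a class of means of full measure, $(2+o(1))\log\log L$ observations suffice for the level set, while the excursion set needs $(2+o(1))\log L$. An exponential gap also occurs for continuous fields on an interval.
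\end{abstract}

\section{Introduction}

Consider a map of projected warming on which the $2^\circ$C contour is drawn with a margin of uncertainty. A reader will take each area outside the margin to be above or below $2^\circ$C, according to its colour. This is a stronger statement than saying that the true contour lies within the margin. A small island of high estimates may contain no point of the true contour and still lie entirely on the wrong side of it. How much more data does the stronger statement require?

In general, let $\mu$ be a function on a domain $S$, observed $n$ times with noise. For a level $c$, write $A_c=\{s:\mu(s)\ge c\}$ for the excursion set and $\Gamma_c=\{s:\mu(s)=c\}$ for the level set, which we also call the contour. The two statements are
\begin{equation}\label{eq:con}
\Gamma_c\subset\hat\Gamma_c
\end{equation}
and
\begin{equation}\label{eq:exc}
\Ap\subset A_c\subset\Am .
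\end{equation}
\citet{SSS} construct their Coverage Probability Excursion (CoPE) sets to satisfy \eqref{eq:exc}. They assume $\Gamma_c=\partial A_c$, and their Corollary~1 obtains a region for the contour from the gap between the two sets. Their Figure~2 shows that a margin can contain the contour although \eqref{eq:exc} fails. For their sets, however, the two events have the same limiting probability. This leaves open whether one could do substantially better by aiming at the contour alone.

We answer this for Gaussian noise with known covariance at $L$ locations. We compare the sample sizes at which procedures that are valid for every $\mu$ decide most locations well away from the level. Allowing constant factors in the permitted errors, the largest possible ratio of the two sample sizes is
\[
2\quad\text{for independent locations},\qquad
\text{of order }\frac{\log L}{\log\log L}\quad\text{for arbitrary correlation}.
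\]
The upper bounds are conversions that use a given contour region as a black box. It need not be monotone, symmetric or obtained by thresholding. The lower bounds hold for every way of constructing $\Ap$ and $\Am$. In both of our examples, sets of CoPE form are optimal to first order for \eqref{eq:exc}, yet the contour region derived from them is beaten by the factor above.

For illustration, suppose that the locations are independent, that one of them is well above $c$, and that all others are about one standard error below $c$. A chi-square statistic can confirm that at most about $\sqrt L$ locations lie on the contour. A contour region may therefore correct for $\sqrt L$ comparisons instead of $L$, and it excludes the high location at half the usual sample size. It also excludes $L^{1/2-o(1)}$ low locations whose estimates are high by chance. These are harmless for \eqref{eq:con}, but no procedure can reliably single out the true high location among them.

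Earlier work on the question comes from two areas. The first is inference for level sets. \citet{French} gives regions for contours in geostatistics, and \citet{MP} give inner and outer sets for densities. \citet{QP} treat both statements for regular density contours and find that, for their constructions, the coverage probabilities approach the nominal level at the same rate. \citet{RTS} obtain inner and outer sets from simultaneous bands, and \citet{TRS} weaken the assumptions behind CoPE sets and relate them to multiple testing. These results concern particular constructions and do not compare the best procedures for the two tasks.

The second area is multiple testing. Statement \eqref{eq:con} is familywise error control for the hypotheses $\mu(s)=c$, while \eqref{eq:exc} controls directional errors. \citet{Shaffer80} showed that a stepwise test can have the first property without the second, and gave conditions under which it has both. \citet{Finner} and \citet{GR} extended the positive results, and \citet{WBT} found excess directional errors numerically for closed tests of nearly collinear contrasts. This literature asks whether a given test retains its level when signs are attached to its rejections. We are not aware of an earlier separation between the optimal sample sizes, or of a conversion that applies to all tests.

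Several of our tools are borrowed. Correcting only for hypotheses that can hold together is due to \citet{Shaffer86}; for corrections based on an estimated number of true hypotheses, see \citet{FG}. We hide contour points using sparse mixtures, as in \citet{Ingster} and \citet{DJ}. The fact that intersecting two independent selections squares the selection probabilities underlies stability selection \citep{MB}. Our Lemma~\ref{lem:event} is in the spirit of the Nikishin--Maurey factorization theorems \citep{Maurey}, and the proof of Lemma~\ref{lem:sep} uses an elementary form of restricted invertibility \citep{BT}.

\subsubsection*{Outline of the paper}

Section~\ref{sec:setup} defines the two sample sizes. Section~\ref{sec:upper} gives the algorithms that convert a contour region into inner and outer sets, and Section~\ref{sec:lower} gives the matching lower bounds. In Section~\ref{sec:cont} we carry the separation over to continuous fields. The proofs are collected in the appendix.

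\section{Error control for contours and for excursion sets}\label{sec:setup}

Except in Section~\ref{sec:cont}, we work under the following assumption.

\begin{assumption}\label{ass}
\begin{enumerate}
\item The domain $S$ consists of $L$ locations, and the target $\mu\in\RR^S$ is arbitrary.
\item The observations are independent Gaussian fields with mean $\mu$, known standard deviations $\sigma(s)>0$ and a known, possibly singular, correlation matrix $\Sigma$.
\end{enumerate}
\end{assumption}

The mean $\hat\mu_n$ of $n$ observations is sufficient. We standardize it as
\begin{equation}\label{eq:X}
X(s)=\frac{\sqrt n\,(\hat\mu_n(s)-c)}{\sigma(s)}=\theta(s)+G(s),\qquad
\theta(s)=\frac{\sqrt n\,(\mu(s)-c)}{\sigma(s)},\qquad G\sim N(0,\Sigma).
\end{equation}
A \emph{contour region} is a subset $\hat\Gamma_c$ of $S$, and a \emph{pair} consists of subsets $\Ap\subset\Am$. Both are computed from $X$ and, if desired, from independent randomization. The set of \emph{decided} locations is $D=S\setminus\hat\Gamma_c$ for a region and $D=\Ap\cup(S\setminus\Am)$ for a pair. We want to decide the locations in
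\[
T(\mu)=\{s:|\mu(s)-c|\ge\sigma(s)\}.
\]
Using one standard deviation as the margin only fixes the unit of sample size.

\begin{defn}
\begin{enumerate}
\item A contour region is \emph{valid at level $\alpha$} if \eqref{eq:con} has probability at least $1-\alpha$ for every $\mu\in\RR^S$. A pair is valid at level $\alpha$ if the same holds for \eqref{eq:exc}.
\item For a class $\M\subset\RR^S$, let $\ncon(\M,\alpha)$ be the least $n$ for which some contour region is valid at level $\alpha$ and satisfies
\begin{equation}\label{eq:power}
E_\mu|T(\mu)\setminus D|\le\alpha\,|T(\mu)|\qquad\text{for all }\mu\in\M .
\end{equation}
Define $\nexc(\M,\alpha)$ in the same way for pairs.
\end{enumerate}
\end{defn}

The class $\M$ specifies where a procedure must be accurate. Validity is required outside $\M$ as well.

As a benchmark, take the sets of CoPE form
\[
\Ap=\{X\ge a\},\qquad \Am=\{X\ge-a\},\qquad a=\sqrt{2\log(2L/\alpha)} .
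\]
They are valid by the union bound, and they satisfy \eqref{eq:power} once $\sqrt n\ge a+\sqrt{2\log(1/\alpha)}$. Hence, for fixed $\alpha$ and uniformly in $\Sigma$ and $\M$,
\begin{equation}\label{eq:bonf}
\nexc(\M,\alpha)\le(2+o(1))\log L .
\end{equation}
Limits are taken as $L\to\infty$ unless stated otherwise.

\section{Inner and outer sets from contour regions}\label{sec:upper}

In this section a contour region for sample size $n$ is given. A \emph{batch} is a sample of size $n$. Different batches use independent observations and independent randomization.

\subsection{Independent locations}

\begin{algo}\label{alg:two}
\begin{enumerate}
\item Apply the region to two batches, with statistics $X_1,X_2$ as in \eqref{eq:X} and decided sets $D_1,D_2$.
\item At the locations decided both times, report the sign of the pooled statistic:
\[
\Ap=D_1\cap D_2\cap\{X_1+X_2>0\},\qquad
S\setminus\Am=D_1\cap D_2\cap\{X_1+X_2\le0\}.
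\]
\end{enumerate}
\end{algo}

To state its level, put $\beta_q=\alpha(4/\alpha)^{1/(q+1)}$ and
\begin{equation}\label{eq:psi}
\psi(\alpha)=\inf_{q,M>0}\Big\{2\big(1+M^{-1}\big)\beta_q+(1+M)^4(q+2)^2\beta_q^2\Big\}.
\end{equation}
Clearly $\psi(\alpha)\ge2\alpha$. The choice $M=\log(4/\alpha)$, $q=M^2$ gives $\beta_q\le\alpha e^{1/M}$. It shows that $\psi(\alpha)/\alpha$ is bounded on $(0,1)$ and tends to $2$ as $\alpha\to0$.

\begin{thm}\label{thm:two}
Let Assumption~\ref{ass} hold with $\Sigma=I$. If the contour region is valid at level $\alpha\in(0,1)$, then the pair in Algorithm~\ref{alg:two} is valid at level $\psi(\alpha)$. Consequently, for every $L$ and every class $\M$,
\[
\nexc(\M,\psi(\alpha))\le2\,\ncon(\M,\alpha).
\]
\end{thm}

The reason for the number two is the following. Suppose that $k$ locations lie slightly below $c$ and that each is decided with probability $p$. About $\sqrt k$ of them can be moved onto the contour without noticeably changing the law of the data. Validity therefore forces $p\sqrt k$ to be small. One batch may still produce many wrong signs, because $kp$ can be large. The expected number of these locations decided in both batches is $kp^2$, which is small. The proof must also handle unequal distances from $c$ and arbitrary dependence between the decisions.

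A bounded factor suffices whenever the correlation matrix is bounded away from singularity.

\begin{cor}\label{cor:nugget}
Let Assumption~\ref{ass} hold, and let the least eigenvalue $\lambda_{\min}$ of $\Sigma$ be positive. Then, for every $L$, $\M$ and $\alpha\in(0,1)$,
\[
\nexc(\M,2\psi(\alpha))\le\big(4+\lceil6/\lambda_{\min}\rceil\big)\,\ncon(\M,\alpha).
\]
\end{cor}

\subsection{Arbitrary correlation}

For a smooth field on a fine grid, $\lambda_{\min}$ is tiny. The next algorithm needs no condition on $\Sigma$.

\begin{algo}\label{alg:vote}
Let $K=\lceil C\log L/\log\log L\rceil$, where $C$ is an absolute constant.
\begin{enumerate}
\item Apply the region to $K$ batches. Let $\bar D$ be the set of locations decided more than $K/2$ times.
\item Let $\bar X$ be the average of the statistics \eqref{eq:X} from $K$ further batches.
\item Put $\Ap=\bar D\cap\{\bar X>1/4\}$ and $S\setminus\Am=\bar D\cap\{\bar X<-1/4\}$.
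\end{enumerate}
\end{algo}

\begin{thm}\label{thm:vote}
There are an absolute constant $C$ and a sequence $\varepsilon_L\to0$ with the following property. Let Assumption~\ref{ass} hold, and let the contour region be valid at a level $\alpha\le1/10$. Then, for every $\mu$, the pair in Algorithm~\ref{alg:vote}
\begin{enumerate}
\item satisfies \eqref{eq:exc} with probability at least $1-\varepsilon_L$;
\item decides $s$ with probability at least $1-\varepsilon_L$, for each location $s$ that the contour region decides with probability at least $2/3$.
\end{enumerate}
Consequently, if $L$ is so large that $\varepsilon_L\le\alpha$, then for every $\Sigma$ and $\M$,
\[
\nexc(\M,4\alpha)\le2\Big\lceil\frac{C\log L}{\log\log L}\Big\rceil\,\ncon(\M,\alpha).
\]
\end{thm}

A union bound over the locations would need order $\log L$ batches. To save the factor $\log\log L$, we split $S$ into two parts that depend on $\mu$ and on the given region. On the first part the noise is nearly of low rank, so that $\bar X$ is uniformly accurate. On the second part, validity forces decisions to be so rare that no location wins the vote. The algorithm does not need to know this splitting. The constants in the proof are large, and the theorem is intended as a statement about order.

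\section{Lower bounds}\label{sec:lower}

\subsection{Independent locations}

We first make the illustration from the Introduction precise. Let $\M_1=\{\mu_t:t\in S\}$, where
\[
\frac{\mu_t(t)-c}{\sigma(t)}=1,\qquad
\frac{\mu_t(s)-c}{\sigma(s)}=-\frac1{\sqrt{\log L}}\quad\text{for }s\ne t .
\]

\begin{thm}\label{thm:needle}
Let Assumption~\ref{ass} hold with $\Sigma=I$. For each fixed $\alpha\in(0,1/2)$,
\[
\ncon(\M_1,\alpha)\le(1+o(1))\log L,\qquad
\nexc(\M_1,\alpha)=(2+o(1))\log L .
\]
\end{thm}

The leading terms do not depend on $\alpha$. Thus the factor $2$ in Theorem~\ref{thm:two} cannot be lowered, even if $\psi(\alpha)$ is replaced by any fixed number below $1/2$.

\subsection{Correlated locations}

\begin{thm}\label{thm:rank}
For all large $L$ there are a correlation matrix $\Sigma$ of rank at most $\lceil\log L\cdot\log\log L\rceil$ and an open class $\M_2\subset\RR^S$, whose complement has Lebesgue measure zero, such that the following holds under Assumption~\ref{ass} for each fixed $\alpha\in(0,1/2)$.
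\begin{enumerate}
\item $\ncon(\M_2,\alpha)\le(2+o(1))\log\log L$.
\item Fix $\gamma\in(0,1)$ and let $n\le2(1-\gamma)^2\log L$. For every pair that is valid at level $\alpha$ there is a $\mu\in\M_2$ with
\[
|T(\mu)|\ge(1-o(1))L\qquad\text{and}\qquad E_\mu|D|\le(\alpha+o(1))L .
\]
The $o(1)$ terms are uniform in $n$ and in the pair.
\item $\nexc(\M_2,\alpha)=(2+o(1))\log L$.
\end{enumerate}
\end{thm}

The ratio of the two sample sizes is at least $(1-o(1))\log L/\log\log L$, which matches Theorem~\ref{thm:vote} up to a constant. Part (b) says that, below the critical sample size, no pair does better to first order in the worst case than guessing all signs with probability $\alpha$ and otherwise deciding nothing.

The mechanism is geometric. Noise of rank $d$ leaves $d$ parameters unknown, and each hypothesis $\mu(s)=c$ is a hyperplane in this parameter space. For almost every $\mu$, at most $d$ of the hyperplanes pass through any one point. A contour region thus faces only $d$ comparisons. A pair can report the wrong side of any of the $L$ hyperplanes.

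By Corollary~\ref{cor:nugget}, an unbounded ratio of this kind requires $\lambda_{\min}\to0$. We do not determine the sharp dependence of the ratio on $\lambda_{\min}$.

\section{Application to continuous fields}\label{sec:cont}

On a finite domain the level set is not a topological boundary. The separation does not depend on this. Call a continuous target on $[0,1]$ \emph{admissible} if $\Gamma_c=\partial A_c$. Suppose that the noise is Gaussian with continuous paths and continuous positive variance. Then an admissible target and the sample mean satisfy Assumption~1 of \citet{SSS}.

\begin{cor}\label{cor:cont}
Fix $\alpha\in(0,1/2)$. For all large $L$ there is such a noise field on $[0,1]$ with the following property. For each $n$ with $3\log\log L\le n\le\log L$ there is a class of admissible targets such that
\begin{enumerate}
\item some region covers $\partial A_c$ with probability at least $1-\alpha$ for every continuous target, and has expected Lebesgue measure $o(1)$ uniformly over the class;
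\item if a pair satisfies \eqref{eq:exc} with probability at least $1-\alpha$ for every admissible target, then $\Am\setminus\Ap$ has expected measure at least $1-\alpha-o(1)$ at some member of the class.
\end{enumerate}
\end{cor}

Here the noise and the targets become more intricate as $L$ grows. There is therefore no conflict with the limit theorems of \citet{SSS}, in which both are fixed. Our upper bounds, in contrast to this lower bound, are proved only for finite domains.

\begin{thebibliography}{99}

\bibitem[Bourgain and Tzafriri(1987)]{BT}
J.~Bourgain and L.~Tzafriri. Invertibility of ``large'' submatrices with applications to the geometry of Banach spaces and harmonic analysis. \emph{Israel Journal of Mathematics}, 57:137--224, 1987.

\bibitem[Donoho and Jin(2004)]{DJ}
D.~Donoho and J.~Jin. Higher criticism for detecting sparse heterogeneous mixtures. \emph{The Annals of Statistics}, 32:962--994, 2004.

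\bibitem[Finner(1999)]{Finner}
H.~Finner. Stepwise multiple test procedures and control of directional errors. \emph{The Annals of Statistics}, 27:274--289, 1999.

\bibitem[Finner and Gontscharuk(2009)]{FG}
H.~Finner and V.~Gontscharuk. Controlling the familywise error rate with plug-in estimator for the proportion of true null hypotheses. \emph{Journal of the Royal Statistical Society, Series B}, 71:1031--1048, 2009.

\bibitem[French(2014)]{French}
J.~P. French. Confidence regions for the level curves of spatial data. \emph{Environmetrics}, 25:498--512, 2014.

\bibitem[Guo and Romano(2015)]{GR}
W.~Guo and J.~P. Romano. On stepwise control of directional errors under independence and some dependence. \emph{Journal of Statistical Planning and Inference}, 163:21--33, 2015.

\bibitem[Ingster(1997)]{Ingster}
Yu.~I. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Mathematical Methods of Statistics}, 6:47--69, 1997.

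\bibitem[Mammen and Polonik(2013)]{MP}
E.~Mammen and W.~Polonik. Confidence regions for level sets. \emph{Journal of Multivariate Analysis}, 122:202--214, 2013.

\bibitem[Maurey(1974)]{Maurey}
B.~Maurey. Th\'eor\`emes de factorisation pour les op\'erateurs lin\'eaires \`a valeurs dans les espaces $L^p$. \emph{Ast\'erisque}, 11, 1974.

\bibitem[Meinshausen and B\"uhlmann(2010)]{MB}
N.~Meinshausen and P.~B\"uhlmann. Stability selection. \emph{Journal of the Royal Statistical Society, Series B}, 72:417--473, 2010.

\bibitem[Qiao and Polonik(2019)]{QP}
W.~Qiao and W.~Polonik. Nonparametric confidence regions for level sets: statistical properties and geometry. \emph{Electronic Journal of Statistics}, 13:985--1030, 2019.

\bibitem[Ren et~al.(2022)]{RTS}
J.~Ren, F.~J.~E. Telschow, and A.~Schwartzman. Inverse set estimation and inversion of simultaneous confidence intervals. arXiv:2210.03933, 2022.

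\bibitem[Shaffer(1980)]{Shaffer80}
J.~P. Shaffer. Control of directional errors with stagewise multiple test procedures. \emph{The Annals of Statistics}, 8:1342--1347, 1980.

\bibitem[Shaffer(1986)]{Shaffer86}
J.~P. Shaffer. Modified sequentially rejective multiple test procedures. \emph{Journal of the American Statistical Association}, 81:826--831, 1986.

\bibitem[Slepian(1962)]{Slepian}
D.~Slepian. The one-sided barrier problem for Gaussian noise. \emph{Bell System Technical Journal}, 41:463--501, 1962.

\bibitem[Sommerfeld et~al.(2015)]{SSS}
M.~Sommerfeld, S.~Sain, and A.~Schwartzman. Confidence regions for excursion sets in asymptotically Gaussian random fields, with an application to climate. arXiv:1501.07000, 2015.

\bibitem[Telschow et~al.(2023)]{TRS}
F.~J.~E. Telschow, J.~Ren, and A.~Schwartzman. SCoRE sets: a versatile framework for simultaneous inference. arXiv:2302.05139, 2023.

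\bibitem[Westfall et~al.(2013)]{WBT}
P.~H. Westfall, F.~Bretz, and R.~D. Tobias. Directional error rates of closed testing procedures. \emph{Statistics in Biopharmaceutical Research}, 5:345--355, 2013.

\end{thebibliography}

\appendix
\section{Proofs}

We identify a contour region with its decided set $D$. In the notation of \eqref{eq:X}, validity means that
\[
P_\theta\big[\theta(s)=0\text{ for some }s\in D\big]\le\alpha\qquad\text{for all }\theta\in\RR^S .
\]
The first two lemmas show what this implies at a fixed $\theta$, which need not have any zero coordinate.

\begin{lem}\label{lem:hide}
Let $\Sigma=I$, let $D$ be valid at level $\alpha$, and fix $\theta$ and $q>0$. Put $y(s)=e^{-\theta(s)X(s)}$. For $w\in[0,\infty)^S$ let $x_w=\sum_{s\in D}w(s)y(s)$. If $\|w\|_2\le1/(q+2)$, then
\[
E_\theta\Big[\frac{x_w}{1+x_w}\Big]\le\beta_q .
\]
\end{lem}

\begin{proof}
Define $p(s)\in[0,1)$ by
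\[
\frac{p(s)}{1-p(s)}=w(s)e^{-\theta(s)^2/2}.
\]
Draw a set $J$ by including the locations independently with probabilities $p(s)$, and set the coordinates of $\theta$ in $J$ to zero. The likelihood ratio for setting coordinate $s$ to zero is $\ell(s)=y(s)e^{\theta(s)^2/2}$. The mixture therefore has likelihood ratio
\[
\Lambda=\prod_{s\in S}(1+z(s)),\qquad z(s)=p(s)(\ell(s)-1),
\]
with respect to $P_\theta$. Given the data, the events $\{s\in J\}$ are independent with odds $p(s)\ell(s)/(1-p(s))=w(s)y(s)$. By validity, $D$ meets $J$ with probability at most $\alpha$ under the mixture. Hence
\begin{equation}\label{eq:mix}
\alpha\ge E_\theta\Big[\Lambda\Big(1-\prod_{s\in D}\frac1{1+w(s)y(s)}\Big)\Big]
\ge E_\theta\Big[\Lambda\,\frac{x_w}{1+x_w}\Big].
\end{equation}

To remove $\Lambda$ we bound a negative moment. Under $P_\theta$ the $z(s)$ are independent and centered, with
\[
E_\theta z(s)^2=p(s)^2\big(e^{\theta(s)^2}-1\big)\le w(s)^2 .
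\]
Moreover $1+z(s)\ge1-p(s)\ge(1+1/(q+2))^{-1}$. Since $(1+1/(q+2))^{q+2}\le e$, Taylor's theorem gives
\[
(1+z(s))^{-q}\le1-qz(s)+\tfrac e2\,q(q+1)z(s)^2 .
\]
It follows that $E_\theta\Lambda^{-q}\le\exp\big(\tfrac e2q(q+1)\|w\|_2^2\big)\le e^{e/2}<4$. With $f=x_w/(1+x_w)\in[0,1]$, H\"older's inequality and \eqref{eq:mix} yield
\[
E_\theta f\le\big(E_\theta[f\Lambda]\big)^{q/(q+1)}\big(E_\theta[f\Lambda^{-q}]\big)^{1/(q+1)}
\le\alpha^{q/(q+1)}4^{1/(q+1)}=\beta_q .\qedhere
\]
\end{proof}

A valid region may decide every location on an event of probability $\alpha$. The next lemma isolates such an exceptional event.

\begin{lem}\label{lem:event}
In the setting of Lemma~\ref{lem:hide}, for each $M>0$ there is an event $F$ such that
\[
P_\theta[F^c]\le(1+M^{-1})\beta_q,\qquad
\sum_{s\in S}\big(E_\theta[\one_F\one_{\{s\in D\}}y(s)]\big)^2\le(1+M)^4(q+2)^2\beta_q^2 .
\]
\end{lem}

\begin{proof}
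The function $w\mapsto E_\theta[x_w/(1+x_w)]$ is continuous on the compact convex set $\{w\ge0:\|w\|_2\le1/(q+2)\}$. Let $w^*$ be a maximizer and put $x^*=x_{w^*}$. Each $y(s)$ is integrable, so we may differentiate under the expectation. The derivative at $w^*$ towards another point $w$ of the set is $\langle v,w-w^*\rangle$, where
\[
v(s)=E_\theta\Big[\frac{\one_{\{s\in D\}}y(s)}{(1+x^*)^2}\Big]\ge0 .
\]
This derivative is at most zero. Maximizing over $w$ and using Lemma~\ref{lem:hide}, we obtain
\[
\frac{\|v\|_2}{q+2}\le\langle v,w^*\rangle=E_\theta\Big[\frac{x^*}{(1+x^*)^2}\Big]\le\beta_q .
\]
Take $F=\{x^*\le M\}$. The first claim is Markov's inequality for $x^*/(1+x^*)$. The second follows from $E_\theta[\one_F\one_{\{s\in D\}}y(s)]\le(1+M)^2v(s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Fix $\theta$, $q$ and $M$. Let $y_j$ and $F_j$ be the objects of Lemmas~\ref{lem:hide} and~\ref{lem:event} for batch $j=1,2$. If \eqref{eq:exc} fails, then some $s\in D_1\cap D_2$ has $\theta(s)(X_1(s)+X_2(s))\le0$, that is, $y_1(s)y_2(s)\ge1$. The indicator of failure is therefore at most
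\[
\one_{F_1^c}+\one_{F_2^c}+\sum_{s\in S}\prod_{j=1}^2\one_{F_j}\one_{\{s\in D_j\}}y_j(s).
\]
By independence and Lemma~\ref{lem:event}, its expectation is at most the expression in braces in \eqref{eq:psi}. Taking the infimum over $q$ and $M$ proves validity.

The pair decides exactly $D_1\cap D_2$. If the region satisfies \eqref{eq:power}, then the pair leaves on average at most $2\alpha|T(\mu)|\le\psi(\alpha)|T(\mu)|$ locations of $T(\mu)$ undecided.
\end{proof}

To use the two lemmas under correlation, we split off an independent component of the noise. We write $A\succeq B$ when $A-B$ is positive semidefinite.

\begin{lem}\label{lem:reduce}
Let $D$ be valid at level $\alpha$ for $\Sigma$, and fix $\theta$. Let $J\subset S$, and let $\Delta$ be a diagonal matrix indexed by $J$ with positive diagonal and $\Sigma_{JJ}\succeq\Delta^2$. Then there is a randomized decided set for the model $W\sim N(\vartheta',I)$, $\vartheta'\in\RR^J$, that is valid at level $\alpha$ and whose law at $\vartheta=\Delta^{-1}\theta_J$ is the law of $D\cap J$ under $P_\theta$.
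\end{lem}

\begin{proof}
Put $B=\Sigma_{SJ}\Sigma_{JJ}^{-1}$. Then $\Sigma-B\Delta^2B^T\succeq\Sigma-B\Sigma_{JJ}B^T\succeq0$. Given $W$, draw an independent $G'\sim N(0,\Sigma-B\Delta^2B^T)$, form
\[
X=\theta+B\Delta(W-\vartheta)+G',
\]
and return $D(X)\cap J$. If $W$ has mean $\vartheta'$, then $X$ is Gaussian with covariance $\Sigma$ and mean $\theta'=\theta+B\Delta(\vartheta'-\vartheta)$. The rows of $B$ indexed by $J$ form the identity, so $\theta'_J=\Delta\vartheta'$. Thus $\theta'$ and $\vartheta'$ have the same zeros in $J$, and validity is inherited. For $\vartheta'=\vartheta$ we have $\theta'=\theta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nugget}]
Apply the region to four batches. At the locations decided all four times, report the sign of the average $\bar X$ over $K=\lceil6/\lambda_{\min}\rceil$ further batches. If the region satisfies \eqref{eq:power}, the expected undecided share of $T(\mu)$ is at most $4\alpha\le2\psi(\alpha)$.

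For validity, fix $\theta$. Apply Lemma~\ref{lem:reduce} with $J=S$ and $\Delta=\lambda_{\min}^{1/2}I$, and then apply Lemma~\ref{lem:event} in the model for $W$. Only the laws of the four decided sets affect the error probability, so we may realize each of them in that model. Write $\pi(s)=P[F,\ s\in D]$ and $y(s)=e^{-\vartheta(s)W(s)}$. We have $E[1/y(s)]=e^{3\vartheta(s)^2/2}$, and the Cauchy--Schwarz inequality gives
\[
\pi(s)^4e^{-3\vartheta(s)^2}\le\big(E[\one_F\one_{\{s\in D\}}y(s)]\big)^2 .
\]
Also $P[\theta(s)\bar X(s)\le0]\le e^{-K\theta(s)^2/2}\le e^{-3\vartheta(s)^2}$. The error probability is therefore at most
\[
4P[F^c]+\sum_{s\in S}\pi(s)^4e^{-3\vartheta(s)^2}.
\]
By Lemma~\ref{lem:event} this is at most twice the expression in braces in \eqref{eq:psi}, for all $q$ and $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vote}]
For (a) and (b) we may take $\alpha=1/10$ and assume that $L$ is large. All $o(1)$ terms in this proof are bounded by functions of $L$ alone. Put
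\[
m=\big\lfloor\sqrt{\log L}\big\rfloor,\qquad r=\big\lceil m^{19/20}\big\rceil .
\]
With $C=10^7$ we have, for large $L$,
\begin{equation}\label{eq:K}
K\log m\ge1600^2\log L,\qquad m/K\to0 .
\end{equation}
Write $G(s)=\langle u_s,g\rangle$, with unit vectors $u_s$ and a standard Gaussian vector $g$. Fix $\theta$ and define
\[
\delta(s)=\frac{100\max(1,|\theta(s)|)}{\sqrt{\log m}} .
\]
Call a sequence of locations $s_1,\dots,s_k$ \emph{separated} if
\[
\dist\big(u_{s_j},\spn\{u_{s_i}:i<j\}\big)>\delta(s_j)\qquad\text{for all }j .
\]

\begin{lem}\label{lem:sep}
If $L$ exceeds an absolute constant and $R$ is the set of terms of a separated sequence of length at most $m$, then $P_\theta[\,|D\cap R|\ge r\,]\le1/6$.
\end{lem}

\begin{proof}
Gram--Schmidt orthogonalization gives orthonormal vectors $e_j$ with
\[
u_{s_j}=\sum_{i\le j}a_{ji}e_i,\qquad a_{jj}>\delta(s_j),\qquad\sum_ia_{ji}^2=1 .
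\]
Independently of $D$, form $J\subset R$ by keeping each location independently with probability $\pi=m^{-2/3}$. Call $J$ \emph{good} if
\[
|J|\le2m^{1/3}\qquad\text{and}\qquad
\sum_{i<j:\ s_i,s_j\in J}a_{ji}^2\le\frac1{\log m}.
\]
The last sum has mean at most $\pi^2m=m^{-1/3}$. By the inequalities of Chebyshev and Markov, $J$ is good with probability $1-o(1)$.

Fix a nonempty good $J$, and let $\Delta$ have diagonal entries $\delta(s)/2$, $s\in J$. For $z\in\RR^J$, project $\sum_{s\in J}z(s)u_s$ onto $\spn\{e_j:s_j\in J\}$. Bounding the off-diagonal coefficients by their Frobenius norm gives
\[
\Big\|\sum_{s\in J}z(s)u_s\Big\|_2\ge2\|\Delta z\|_2-\frac{\|z\|_2}{\sqrt{\log m}}\ge\|\Delta z\|_2 .
\]
Hence $\Sigma_{JJ}\succeq\Delta^2$, and Lemma~\ref{lem:reduce} applies with $|\vartheta(s)|\le\sqrt{\log m}/50$.

In the model for $W$, apply Lemma~\ref{lem:hide} with $q=18$ and $w(s)=(2m^{1/3})^{-1/2}/20$. Here $\beta_{18}=40^{1/19}/10<1/8$. With probability $1-o(1)$ we have $\max_{s\in J}|W(s)-\vartheta(s)|\le2\sqrt{\log m}$. On that event,
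\[
|\vartheta(s)W(s)|\le\Big(\frac1{2500}+\frac2{50}\Big)\log m\le\frac{\log m}{20}\qquad\text{for all }s\in J .
\]
If in addition $|D\cap J|\ge r\pi/2$, then
\[
x_w\ge\frac{m^{19/20-2/3-1/6-1/20}}{40\sqrt2}=\frac{m^{1/15}}{40\sqrt2}\longrightarrow\infty .
\]
Lemma~\ref{lem:hide} now shows that $P_\theta[\,|D\cap J|\ge r\pi/2\,]\le1/8+o(1)$. This is trivial for empty $J$, so it holds for every good $J$, and hence also for the random set $J$.

Finally, given any $D$ with $|D\cap R|\ge r$, Chebyshev's inequality shows that $|D\cap J|\ge r\pi/2$ with probability at least $1-4/(r\pi)=1-o(1)$. Therefore $P_\theta[\,|D\cap R|\ge r\,]\le1/8+o(1)$.
\end{proof}

We next split the domain. Start with $R_0=\emptyset$. Given $R_j=\{s_1,\dots,s_j\}$, choose, if possible, a location $s_{j+1}$ that keeps the sequence separated and satisfies
\[
P_\theta\big[s_{j+1}\in D,\ |D\cap R_j|<r\big]>r/m .
\]
For each outcome, at most $r$ of these events occur, because each occurrence increases $|D\cap R_j|$ by one. Their probabilities therefore sum to at most $r$, and the construction stops after fewer than $m$ steps. Let $R$ be the final set, and put
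\[
V=\spn\{u_s:s\in R\},\qquad S_0=\{s:\dist(u_s,V)\le\delta(s)\}.
\]
Then $\dim V<m$, and the stopping rule gives
\begin{equation}\label{eq:far}
P_\theta\big[s\in D,\ |D\cap R|<r\big]\le r/m\le2m^{-1/20}\qquad\text{for all }s\notin S_0 .
\end{equation}

Call a batch \emph{exceptional} if $|D\cap R|\ge r$. By Lemma~\ref{lem:sep} and Hoeffding's inequality, fewer than $K/4$ of the first $K$ batches are exceptional, except with probability at most $e^{-K/72}$. In that case each member of $\bar D$ is decided in more than $K/4$ batches that are not exceptional. By \eqref{eq:far} and \eqref{eq:K},
\begin{equation}\label{eq:vote}
P_\theta[\bar D\not\subset S_0]\le e^{-K/72}+L\,2^K\big(2m^{-1/20}\big)^{K/4}=o(1).
\end{equation}

Now write $\bar X(s)=\theta(s)+\langle u_s,\bar g\rangle/\sqrt K$, with $\bar g$ standard Gaussian, and let $\Pi$ be the orthogonal projection onto $V$. By Markov's inequality, $\|\Pi\bar g\|_2\le\sqrt K/8$ with probability at least $1-64m/K$. By the union bound, with probability at least $1-2/L$,
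\[
|\langle u_s-\Pi u_s,\bar g\rangle|\le2\delta(s)\sqrt{\log L}\le\frac{\sqrt K}8\max(1,|\theta(s)|)
\qquad\text{for all }s\in S_0,
\]
where the last step uses \eqref{eq:K}. Thus, with probability $1-o(1)$,
\begin{equation}\label{eq:near}
|\bar X(s)-\theta(s)|\le\tfrac14\max(1,|\theta(s)|)\qquad\text{for all }s\in S_0 .
\end{equation}
On this event, for $s\in S_0$, the inequality $\bar X(s)>1/4$ implies $\theta(s)>0$, and $\bar X(s)<-1/4$ implies $\theta(s)<0$. Together with \eqref{eq:vote}, this proves (a).

For (b), suppose that $P_\theta[s\in D]\ge2/3$. The vector $\theta'=\theta-\theta(s)\Sigma(\cdot,s)$ vanishes at $s$, so $P_{\theta'}[s\in D]\le1/10$. Passing from $\theta$ to $\theta'$ amounts to shifting $g$ by $-\theta(s)u_s$. The total variation distance between the two laws is therefore at most $|\theta(s)|/\sqrt{2\pi}$, which forces $|\theta(s)|>1$. By Hoeffding's inequality, $s\in\bar D$ with probability at least $1-e^{-K/18}$. If also $\bar D\subset S_0$ and \eqref{eq:near} holds, then $|\bar X(s)|>3/4$ and the pair decides $s$.

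For the last assertion, let the region satisfy \eqref{eq:power} with the original $\alpha$. By Markov's inequality, at most $3\alpha|T(\mu)|$ locations of $T(\mu)$ are decided with probability less than $2/3$. By (b), the pair leaves on average at most $(3\alpha+\varepsilon_L)|T(\mu)|$ locations of $T(\mu)$ undecided. It uses $2K$ batches.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:needle}]
We begin with the contour region. Put
\[
k=\sqrt L\log L,\qquad a=\sqrt{2\log k},\qquad n=\big\lceil(a+\sqrt a)^2\big\rceil,\qquad b=\sqrt{n/\log L}.
\]
Then $n=(1+o(1))\log L$ and $b\ge1$. The statistic $Q=\sum_s(X(s)+b)^2-L$ has mean $\nu=\sum_s(\theta(s)+b)^2$ and variance $2L+4\nu$. Note that $\nu\ge|\Gamma_c|$. Let $D=\{X>a\}$ if $Q\le k/2$, and let $D=\emptyset$ otherwise.

If $\nu\le k$, then $D$ meets $\Gamma_c$ with probability at most $ke^{-a^2/2}/a=1/a$. If $\nu>k$, then Chebyshev's inequality gives
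\[
P_\theta[D\ne\emptyset]\le\frac{4(2L+4\nu)}{\nu^2}\le\frac{8L}{k^2}+\frac{16}k .
\]
Both bounds tend to zero, so the region is valid at level $\alpha$ for large $L$. Under $\mu_t$ we have $\nu=(\sqrt n+b)^2=O(\log L)$, so $Q\le k/2$ with probability $1-o(1)$. Also $X(t)>a$ with probability $1-o(1)$, since $\sqrt n-a\ge\sqrt a$. As $T(\mu_t)=\{t\}$, condition \eqref{eq:power} holds for large $L$.

Now consider a pair that is valid at level $\alpha$ and satisfies \eqref{eq:power} on $\M_1$, with an arbitrary sample size $n$. Under $\mu_t$ we have $A_c=\{t\}$. If \eqref{eq:exc} holds and $t$ is decided, then $\Ap=\{t\}$. The pair thus identifies $t$ with probability at least $1-2\alpha$. For uniformly distributed $t$, the rule most likely to identify $t$ selects the largest coordinate of $X$. Hence
\[
1-2\alpha\le P\Big[\xi_1+\sqrt n\big(1+(\log L)^{-1/2}\big)\ge\max_{2\le i\le L}\xi_i\Big],
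\]
with independent standard normal $\xi_i$. The right-hand side tends to zero uniformly over $n\le(2-\gamma)\log L$, for each fixed $\gamma>0$. Together with \eqref{eq:bonf}, this completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Put $d=\lceil\log L\cdot\log\log L\rceil$ and $\rho=3\sqrt{(\log L)/d}$, so that $\rho\to0$. There are unit vectors $u_s\in\RR^d$ with $|\langle u_s,u_t\rangle|\le\rho$ for all $s\ne t$. Indeed, by Hoeffding's inequality, independent uniform vectors in $\{\pm d^{-1/2}\}^d$ violate this with probability at most $L^2e^{-d\rho^2/2}<1$. Let $\Sigma(s,t)=\langle u_s,u_t\rangle$, and let $H\subset\RR^S$ be the range of $\Sigma$. Then $\dim H\le d$, and $G\in H$ almost surely.

For $x\in\RR^S$, let $k(x)\ge1$ be the largest number of zero coordinates of a vector in $x+H$. This number is unchanged if we multiply $x$ by a nonzero scalar or add an element of $H$. We have $k(x)>d$ exactly when, for some set $J$ of $d+1$ locations, $x_J$ lies in the coordinate projection of $H$ onto $\RR^J$. Thus $\{k>d\}$ is a finite union of proper subspaces. The class
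\[
\M_2=\{\mu:k((\mu-c)/\sigma)\le d\}
\]
is therefore open, and its complement has measure zero.

To prove (a), take
\begin{equation}\label{eq:rankregion}
D=\Big\{s:|X(s)|>\sqrt{2\log(2k(X)/\alpha)}\Big\}.
\end{equation}
For every $\theta$ we have $k(X)=k(\theta)$ almost surely, and $\theta$ has at most $k(\theta)$ zeros. The union bound gives validity. For $\mu\in\M_2$, each location of $T(\mu)$ is decided with probability at least $1-\alpha$ as soon as
\[
\sqrt n\ge\sqrt{2\log(2d/\alpha)}+\sqrt{2\log(1/\alpha)} .
\]
Since $\log d=(1+o(1))\log\log L$, part (a) follows.

To prove (b), put $b=\sqrt{2\log L}$, so that $\sqrt n\le(1-\gamma)b$. Choose $\theta_0$ with $k(\theta_0)\le d$ and with all coordinates within distance one of $(1-3\gamma/4)b$. Choose a constant $\lambda=\lambda(\gamma)$ so large that $\kappa=\lambda/\sqrt{1+\lambda^2}$ satisfies $(1-\gamma/2)/\kappa\le1-\gamma/4$. We use the prior
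\begin{equation}\label{eq:prior}
\theta=\theta_0+\lambda G',
\end{equation}
where $G'$ is an independent copy of $G$. The corresponding $\mu$ lies in $\M_2$ almost surely. Each $\theta(s)$ exceeds $(1-\gamma)b$ with probability $1-o(1)$, so $E|T(\mu)|=(1-o(1))L$.

The posterior law of $\theta$ is $N(\hat\theta,\kappa^2\Sigma)$, where $\hat\theta=\theta_0+\kappa^2(X-\theta_0)$. Each $\hat\theta(s)-\theta_0(s)$ is centered with variance at most $\lambda^2$. Hence the set
\[
B=\{s:|\hat\theta(s)|\le(1-\gamma/2)b\}
\]
satisfies $E|S\setminus B|=o(L)$.

Condition on $X$ and on the randomization of the pair, and suppose that $|D\cap B|\ge L'$, where $L'=\lceil L/\log L\rceil$. Put $\chi(s)=1$ on $\Ap$ and $\chi(s)=-1$ outside $\Am$. The variables
\[
Z(s)=-\chi(s)\big(\theta(s)-\hat\theta(s)\big)/\kappa,\qquad s\in D\cap B,
\]
are conditionally jointly Gaussian and standard, with correlations at most $\rho$. If \eqref{eq:exc} holds, then $\chi(s)\theta(s)\ge0$ on $D$, and so $Z(s)\le|\hat\theta(s)|/\kappa\le(1-\gamma/4)b$ on $D\cap B$.

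Slepian's inequality \citep{Slepian} states that, for centered Gaussian vectors with unit variances, the probability that all coordinates stay below a given level does not decrease when the correlations increase. The conditional probability of \eqref{eq:exc} is therefore at most
\[
P\Big[\sqrt\rho\,\xi_0+\sqrt{1-\rho}\max_{1\le i\le L'}\xi_i\le(1-\gamma/4)b\Big],
\]
with independent standard normal $\xi_i$. This tends to zero, because $\rho\to0$ and $b^{-1}\max_{1\le i\le L'}\xi_i\to1$ in probability.

Averaging the validity of the pair over the prior now gives $P[\,|D\cap B|\ge L'\,]\le\alpha+o(1)$. Consequently,
\begin{equation}\label{eq:few}
E|D|\le(\alpha+o(1))L+L'+E|S\setminus B|=(\alpha+o(1))L .
\end{equation}
By Markov's inequality there is a sequence $\zeta_L\to0$ such that the event $\{|T(\mu)|\ge(1-\zeta_L)L\}$ has prior probability $1-o(1)$. Conditioning the prior on this event preserves \eqref{eq:few}. This proves (b), and none of the error terms depends on $n$ or on the pair.

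For $\alpha<1/2$ and large $L$, the conclusion of (b) is incompatible with \eqref{eq:power}. Since $\gamma$ is arbitrary, (c) follows from \eqref{eq:bonf}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cont}]
Choose $L$ disjoint closed intervals of equal length in $[0,1]$, with total length $1-1/L$, the first containing $0$ and the last containing $1$. Extend each vector in $\RR^L$ to the function that takes its coordinates as constant values on these intervals and is linear in between. Let the noise be the extension of the vector $G$ from Theorem~\ref{thm:rank}, with $\sigma\equiv1$ in the discrete model. Its paths and its variance are continuous, and the variance is at least $(1-\rho)/2>0$.

Take $\gamma=1/4$ in that theorem, so that $n\le\log L\le2(1-\gamma)^2\log L$. The class consists of the extensions of those $\mu\in\M_2$ that have no coordinate equal to $c$ and satisfy $|T(\mu)|\ge(1-\zeta_L)L$. The extension of a vector with no coordinate equal to $c$ meets the level $c$ only at points where it crosses it, so it is admissible.

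For (a), return $[0,1]$ unless $\hat\mu_n$ is constant on each interval. This constancy holds exactly when $\mu$ is constant on each interval. In that case apply \eqref{eq:rankregion} to the $L$ values and remove the decided intervals from $[0,1]$. For every continuous $\mu$, the resulting region contains $\Gamma_c\supset\partial A_c$ with probability at least $1-\alpha$. Since $n\ge3\log\log L$, we have $\sqrt n-\sqrt{2\log(2d/\alpha)}\to\infty$. On the class, the expected measure of the region is therefore at most $1/L+\zeta_L+o(1)$.

For (b), note that when the target is the extension of a vector, the observed fields are the extensions of the discrete observations. Evaluate the given pair at an independent uniform point of each interval. This defines a randomized pair in the discrete model. It has coverage at least $1-\alpha$ at every vector with no coordinate equal to $c$, and thus almost surely under the prior \eqref{eq:prior}. No more than this was used to prove \eqref{eq:few}. Hence some member of the class has $E_\mu|D|\le(\alpha+o(1))L$. At this member the original pair decides a set of expected measure at most $E_\mu|D|/L+1/L\le\alpha+o(1)$.
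\end{proof}

\end{document}
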